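# When do scalar weights suffice in regression with correlated errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-parameter regression with correlated errors, least squares with a suitable signed design is as precise as the best linear unbiased estimator (BLUE) based on the whole trajectory. For several parameters this precision has been obtained with matrix weights. We ask when scalar weights are enough.

For extended Chebyshev systems and covariance kernels of Sobolev type, we describe all limits of least squares estimators and prove that optimal designs exist in the enlarged class. For Markov errors of order $s$ and more than $2s$ parameters, no design attains the precision of the BLUE. We determine all models in which a sequence of designs approaches it, and show that signs are then never needed. For polynomial regression the admissible kernels are classified explicitly. Finally, we give a two-parameter model in which the BLUE is consistent but no sequence of signed least squares estimators is.

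## 1 Introduction

When observations are correlated, the ordinary least squares estimator (OLSE) is usually less precise than the BLUE. The two coincide exactly when the regression space is invariant under the covariance matrix [see Kruskal (1968)]. An experimenter who controls the design may try to remove the loss. Dette, Pepelyshev and Zhigljavsky (2013) showed that this is possible if the regression functions are eigenfunctions of the integral operator defined by the kernel and the design.

More is possible if observations may carry signs [see Boltze and Näther (1982) and Näther (1985)]. For one parameter and a triangular kernel, Dette, Pepelyshev and Zhigljavsky (2016a) found a signed design for which least squares equals the BLUE of the continuous time model. For several parameters they attached a matrix to each observation, which leads outside the class of least squares estimators. Later work either keeps to one parameter or uses vector or matrix weights [see Dette, Pepelyshev and Zhigljavsky (2016b, 2019) and Dette, Konstantinou and Zhigljavsky (2017)]. Whether matrix weights are necessary does not seem to have been asked. The invariance condition does not decide this question, because a sequence of designs may degenerate while its estimators converge.

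To state the problem, consider the model
$$
y(t)=\theta^Tf(t)+\varepsilon(t),\qquad t\in[a,b],
$$
where $f=(f_1,\dots,f_m)^T$ is continuous and the centered process $\varepsilon$ has a continuous covariance kernel $K$. A *design* is a finite signed measure $\xi$ for which $\mathbf M(\xi)=\int ff^Td\xi$ is non-singular. Its estimator $\mathbf M^{-1}(\xi)\int fy\,d\xi$ has covariance matrix
$$
\mathbf D(\xi)=\mathbf M^{-1}(\xi)\mathbf B(\xi)\mathbf M^{-1}(\xi),\qquad
\mathbf B(\xi)=\iint K(t,x)f(t)f^T(x)\,\xi(dt)\xi(dx).
$$
After normalization, every design is a weak limit of designs with weights $\pm1/N$ at $N$ distinct points, and $\mathbf D$ is continuous along such sequences. Designs therefore describe the signed least squares estimator for large samples, and positive designs describe the OLSE.

Let $\mathbf D^*$ be the covariance matrix of the BLUE. We call $\mathbf D^*$ *attained* if $\mathbf D(\xi)=\mathbf D^*$ for some design, and *reachable* if $\mathbf D(\xi_k)\to\mathbf D^*$ for some sequence of designs.

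The paper is organized as follows. In Section 2 we identify the limits of least squares estimators. In Section 3 we use this result to determine when $\mathbf D^*$ is reachable for triangular kernels and their higher order analogues. In Section 4 we study the loss in the other cases. The proofs of the theorems are collected in Appendix A.

## 2 Limits of least squares estimators

Section 2.1 represents linear estimators by spaces of functionals. Section 2.2 enlarges the class of designs, and Section 2.3 shows that the enlarged class contains exactly the limits we need.

### 2.1 Linear estimators

Let $H$ be the reproducing kernel Hilbert space of $K$, and let $V=\operatorname{span}\{f_1,\dots,f_m\}$. Throughout Sections 2 and 3 we make two assumptions.

**(K)** $H$ is the Sobolev space $W^{s,2}[a,b]$ with an equivalent norm, for some real $s>1/2$.

**(F)** $f$ is infinitely differentiable and forms an extended Chebyshev system. That is, each nontrivial linear combination of $f_1,\dots,f_m$ has at most $m-1$ zeros in $[a,b]$, counted with multiplicity.

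Assumption (K) covers all Matérn kernels and, for $a>0$, Brownian motion and its iterated integrals. Assumption (F) covers polynomial, exponential and many rational models [see Karlin and Studden (1966)]. It means that every Hermite interpolation problem with at most $m$ conditions is solvable in $V$.

We use the following standard consequences of (K). Smooth functions are dense in $H$, and multiplication by a smooth function is bounded on $H$. The functional $\delta_t^{(j)}:g\mapsto g^{(j)}(t)$ belongs to the dual space $H^*$ if and only if $j<s-1/2$, and it is then norm continuous in $t$. For smooth $\varphi$ and $\mu\in H^*$ we put $(\varphi\mu)(g)=\mu(\varphi g)$.

Linear statistics and their mean square limits correspond to elements $\mu\in H^*$. The statistic has mean $\mu(\theta^Tf)$ and variance $\|\mu\|^2$ [see Parzen (1961)]. Call a subspace $\Lambda\subset H^*$ *estimating* if restriction to $V$ maps it bijectively onto $V^*$. Such a space contains the components of exactly one unbiased estimator. For any basis $\mu=(\mu_1,\dots,\mu_m)^T$, this estimator is $\mathbf G^{-1}\mu$, where $\mathbf G=(\mu_i(f_j))$. This formula proves the following lemma.

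**Lemma 2.1.** *Suppose that $\mu_{1,k},\dots,\mu_{m,k}$ converge in norm to a basis of an estimating space. Then they span an estimating space for large $k$, and the corresponding estimators converge in norm.*

The estimator of a design $\xi$ corresponds to $V\xi=\{w\xi:w\in V\}$. The BLUE $\mu^*$ corresponds to $LV$, where $Lw=\langle w,\cdot\rangle_H$. For any unbiased estimator $\mu$, the difference between its covariance matrix and $\mathbf D^*$ is the Gram matrix of $\mu-\mu^*$.

### 2.2 Pinned designs

Let $\sigma$ be a nonzero real polynomial of degree $r\le m$ whose roots all lie in $[a,b]$. Let $V_\sigma$ consist of those $w\in V$ for which $w/\sigma$ is smooth. By (F),
$$
\dim V_\sigma=m-r. \tag{2.1}
$$
If all multiplicities of the roots are less than $s+1/2$, let $N_\sigma\subset H^*$ be the span of the $r$ functionals $\delta_t^{(j)}$, where $t$ is a root and $j$ is less than its multiplicity.

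**Definition 2.1.** A *pinned design* is a pair $(\sigma,\eta)$, consisting of such a polynomial and an element $\eta\in H^*$, for which
$$
\Lambda(\sigma,\eta)=N_\sigma+\{(w/\sigma)\eta:\ w\in V_\sigma\}
$$
is estimating. The covariance matrix of its estimator is denoted by $\mathbf D(\sigma,\eta)$. The pinned design is *positive* if $\eta(\sigma\varphi)\ge0$ for all smooth $\varphi\ge0$.

In words, the fitted function interpolates $y$ at the roots of $\sigma$. Subject to this constraint, it solves the normal equations for the weight $\eta/\sigma$, which may have infinite mass. An ordinary design $\xi$ is the pinned design $(1,\xi)$.

### 2.3 Optimal designs and the BLUE

On a fixed finite set, positive weights of different orders of magnitude lead to layered least squares [see Vavasis and Ye (1996)]. In our problem the points may also move and merge, and weights of opposite signs may cancel. Nevertheless, only pinned designs appear in the limit.

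**Theorem 2.1.** *Assume (K) and (F).*

*(a) The estimator of any pinned design is a norm limit of estimators of finitely supported designs.*

*(b) If the sequence $\mathbf D(\xi_k)$ is bounded, then along a subsequence the estimators of $\xi_k$ converge weakly in $(H^*)^m$ to the estimator of a pinned design, and $\mathbf D(\sigma,\eta)\le\lim\mathbf D(\xi_k)$.*

*(c) If $s$ is an integer, then (a) and (b) also hold with all designs and pinned designs required to be positive.*

**Corollary 2.1.** *Let $\Phi$ be a continuous criterion, nondecreasing in the Loewner order, such that the sets $\{\mathbf D\ge\mathbf D^*:\Phi(\mathbf D)\le c\}$ are bounded. Then*
$$
\inf_\xi\Phi(\mathbf D(\xi))=\min_{(\sigma,\eta)}\Phi(\mathbf D(\sigma,\eta)).
$$
*Moreover, $\mathbf D^*$ is reachable if and only if $LV=\Lambda(\sigma,\eta)$ for some pinned design.*

**Proof.** By (a), no pinned design has a value below the infimum. By (b), applied to a minimizing sequence, some pinned design achieves it. For the last assertion take $\Phi=\operatorname{tr}$ and use the uniqueness of the BLUE. $\square$

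The corollary applies to the $D$-, $A$- and $E$-criteria. The next section shows that the minimum need not exist among ordinary designs.

## 3 Markov kernels

In Section 3.1 we turn Corollary 2.1 into an explicit condition on the model. In Section 3.2 we solve this condition for polynomial regression. Examples and implementation follow in Sections 3.3 and 3.4.

### 3.1 Models in which the BLUE is reachable

We call $K$ a *Markov kernel of order $s\in\mathbb N$* if (K) holds and
$$
\langle g,h\rangle_H=\int_a^b\sum_{j=0}^sq_jg^{(j)}h^{(j)}dt+\beta_a(g,h)+\beta_b(g,h).
$$
Here $q_j\in C^j[a,b]$, $q_s>0$, and $\beta_t$ is a symmetric bilinear form in the derivatives of order less than $s$ at $t$. Define
$$
\ell w=\sum_{j=0}^s(-1)^j(q_jw^{(j)})^{(j)},\qquad U=\ker\ell,\qquad \sigma_0(t)=(t-a)^s(b-t)^s,
$$
and write $V_0=V_{\sigma_0}$. The space $U$ has dimension $2s$.

Consider a triangular kernel, $K(t,x)=u(t)v(x)$ for $t\le x$, with positive $u,v\in C^2$ and $u'v-uv'>0$. It is a Markov kernel of order one, with
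$$
q_1=\frac1{u'v-uv'},\qquad q_0=\frac{(q_1v')'}{v},\qquad U=\operatorname{span}\{u,v\}.
$$
Its boundary forms are $\beta_a=(q_1u'gh/u)(a)$ and $\beta_b=-(q_1v'gh/v)(b)$. Stationary continuous time autoregressions of order $s$ give Markov kernels of order $s$. So does $(s-1)$-fold integrated Brownian motion for $a>0$.

**Theorem 3.1.** *Let $K$ be a Markov kernel of order $s$, and assume (F) with $m>2s$. Then $\mathbf D^*$ is not attained, and the following statements are equivalent.*

*(i) $\mathbf D^*$ is reachable.*

*(ii) $\mathbf D^*$ is reachable by positive designs.*

*(iii) There is a continuous function $\rho>0$ on $[a,b]$ such that, with $p=\rho/\sigma_0$, the space $V$ is spanned by $U$ and $m-2s$ eigenfunctions of the problem*
$$
\ell e=\lambda\,p\,e,\qquad e^{(j)}(a)=e^{(j)}(b)=0\quad(0\le j<s). \tag{3.1}
$$

*In this case the BLUE is the estimator of the pinned design $(\sigma_0,\rho\,dt)$.*

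Signs are essential for one parameter. By Theorem 3.1, for $m>2s$ they never enlarge the class of models in which $\mathbf D^*$ is reachable.

The Green function of (3.1) is the covariance kernel of the error process tied down at both endpoints. Thus (iii) resembles the eigenfunction condition of Dette, Pepelyshev and Zhigljavsky (2013), with the process replaced by its bridge and the design by a measure of infinite mass.

**Remark 3.1.** For triangular kernels the only multi-parameter case left is $m=2$. Here $\mathbf D^*$ is reachable if and only if it is attained or $V$ contains $u$ or $v$.

Indeed, the last condition says that $K(t_0,\cdot)\in V$ for an endpoint $t_0$. Take $\sigma=t-t_0$ and let $w$ span $V_\sigma$. Then $w/\sigma$ has no zero, and $LV=\Lambda(\sigma,(\sigma/w)Lw)$.

Conversely, let $LV=\Lambda(\sigma,\eta)$. The first step in Appendix A.2 shows that any root $t_0$ of $\sigma$ is an endpoint, and $\delta_{t_0}\in LV$ gives $K(t_0,\cdot)\in V$. If there is no root, the same step shows that $\eta$ is a measure, so $\mathbf D^*$ is attained.

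### 3.2 Polynomial regression

Let $\mathcal P_n$ denote the polynomials of degree at most $n$.

**Theorem 3.2.** *Let $K$ be a Markov kernel of order $s$, and let $V=\mathcal P_n$ with $n\ge2s$. Then $\mathbf D^*$ is reachable if and only if the complexification of $U$ has a basis $\{A^{n-j}B^j:j\in J\}$, where $A,B$ are linearly independent complex polynomials of degree at most one and*
$$
J=\{0,\dots,s-1\}\cup\{n-s+1,\dots,n\}\qquad\text{or}\qquad J=\{0,\dots,2s-1\}.
$$
*Put $Q=AB$ in the first case and $Q=A^2$ in the second. Then the density in Theorem 3.1 can be taken as*
$$
p(t)=\frac{1}{|Q(t)|^{\,n+1-s}\,(t-a)^s(b-t)^s}. \tag{3.2}
$$

For a triangular kernel the condition is
$$
\operatorname{span}\{u,v\}=\operatorname{span}\{A^n,B^n\}\quad\text{or}\quad\operatorname{span}\{A^n,A^{n-1}B\}.
$$
Geometrically, $u$ and $v$ must span a secant or a tangent of the curve of $n$-th powers.

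### 3.3 Examples

**Example 3.1.** Dette, Pepelyshev and Zhigljavsky (2016a) compute matrix weights for polynomial regression with $u=t^\gamma$ and $v=t^\omega$, where $\gamma>\omega$ and $a>0$. For degree $n\ge2$, scalar weights suffice in exactly the three cases of Table 1.

*Table 1. The kernels $u=t^\gamma$, $v=t^\omega$ for which $\mathbf D^*$ is reachable.*

| $(\gamma,\omega)$ | $(t-a)(b-t)\,p(t)$ |
|---|---|
| $(1,0)$ | $1$ |
| $(n,0)$ | $t^{-n}$ |
| $(n,n-1)$ | $t^{-2n}$ |

The first row is Brownian motion. There the eigenfunctions in (3.1) are the integrated Legendre polynomials, known from the polynomial expansion of the Brownian bridge [see Foster, Lyons and Oberhauser (2020) and Habermann (2021)].

**Example 3.2.** If $\mathbf D^*$ is reachable for two degrees $n'>n\ge2s$, then $U=\mathcal P_{2s-1}$, as for integrated Brownian motion. To see this, apply Theorem 3.2 with degree $n'$. Since $U\subset\mathcal P_n$, only the second case with constant $A$ is possible.

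For a stationary autoregression, $U$ contains no nonzero polynomial. Hence $\mathbf D^*$ is not reachable for any degree $n\ge2s$.

**Example 3.3.** Let $K(t,x)=e^{-\lambda|t-x|}$, and consider the regression functions $g_j(t)=e^{(2j/n-1)\lambda t}$ for $j=0,\dots,n$, where $n\ge2$. Then $U=\operatorname{span}\{g_0,g_n\}$ and $\ell V=\operatorname{span}\{g_1,\dots,g_{n-1}\}=pV_0$, with
$$
p(t)=\Big[\sinh\frac{\lambda(t-a)}n\,\sinh\frac{\lambda(b-t)}n\Big]^{-1}.
$$
This is condition (iii) in the form (A.4) below. Hence the OLSE reaches $\mathbf D^*$.

### 3.4 Practical implementation

Let $s=1$ and suppose that (iii) holds. Then the positive designs
$$
\xi_\alpha(dt)=\sigma_0^{\alpha-1}(t)\rho(t)\,dt
$$
satisfy $\mathbf D(\xi_\alpha)\to\mathbf D^*$ as $\alpha\downarrow0$. For $w\in V_0$, the measures $w\xi_\alpha$ converge to $wp\,dt$ in total variation. In addition, $\alpha\xi_\alpha$ converges weakly to $(\rho(a)\delta_a+\rho(b)\delta_b)/(b-a)$. Since $K$ is continuous, both limits hold in $H^*$, and Lemma 2.1 applies. In the first row of Table 1, $\xi_\alpha$ is proportional to the Beta$(\alpha,\alpha)$ distribution on $[a,b]$.

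This row also has an exact finite sample version. Take equidistant points $a=t_0<\dots<t_N=b$ with $N\ge n$. The BLUE for these points is the polynomial through the two end observations that minimizes
$$
\sum_{i=1}^{N-1}\frac{(y(t_i)-\theta^Tf(t_i))^2}{i(N-i)}.
$$
Indeed, the interior rows of the inverse covariance matrix are multiples of second differences, which map $\mathcal P_n$ into $\mathcal P_{n-2}$. The estimating space of this BLUE is therefore contained in $\Lambda(\sigma_0,\sum_{0<i<N}\delta_{t_i})$, and equality follows by comparing dimensions. Related identities for moving average errors are given by Luati and Proietti (2011).

## 4 The loss of efficiency

Define the efficiency of a design by
$$
\operatorname{eff}(\xi)=\min_{c\ne0}\frac{c^T\mathbf D^*c}{c^T\mathbf D(\xi)c}.
$$
Then $\mathbf D^*$ is reachable if and only if $\sup_\xi\operatorname{eff}(\xi)=1$. The first result shows that this supremum can be arbitrarily small, already for two parameters and for every kernel considered in Section 3.

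**Theorem 4.1.** *Assume (K) with $s\ge1$ on $[0,1]$, and let $f(t)=(\sqrt t,\sqrt{1-t}\,)^T$. There are constants $c,C>0$ with the following properties.*

*(a) Every design on $[0,1]$ satisfies $\lambda_{\max}(\mathbf D(\xi))\ge c$.*

*(b) For small $\delta>0$, the covariance matrix of the BLUE on $[\delta,1-\delta]$ is at most $C\,\mathbf I_2/\log(1/\delta)$.*

On $[0,1]$, therefore, $\theta$ has linear unbiased estimators that are consistent in mean square, but no sequence of signed least squares estimators has this property. On $[\delta,1-\delta]$ the regression functions are positive and satisfy (F), and all designs have efficiency $O(1/\log(1/\delta))$.

The loss can also be small without vanishing. We determine its order in the standard case.

**Theorem 4.2.** *Let $K(t,x)=e^{-\lambda|t-x|}$ and $V=\mathcal P_n$. There are constants $c,C>0$, depending only on $\lambda(b-a)$, such that for all $n\ge2$,*
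$$
c\,n^{-6}\le 1-\sup_\xi\operatorname{eff}(\xi)\le C\,n^{-6}.
$$
*The same bounds hold if the supremum is restricted to positive designs.*

## Appendix A: Proof of main results

### A.1 Proof of Theorem 2.1

**Part (a).** We make three successive approximations, applying Lemma 2.1 each time.

*Step 1.* Finitely supported measures that avoid the roots of $\sigma$ are dense in $H^*$, because a continuous function annihilated by all of them is zero. We may therefore assume that $\eta$ is such a measure.

*Step 2.* Replace each root $t$ of multiplicity $\nu$ by $\nu$ distinct points of $[a,b]$ tending to $t$. This gives polynomials $\sigma_k\to\sigma$ with simple roots. The divided differences of orders $j=0,\dots,\nu-1$ on these clusters form a basis of $N_{\sigma_k}$. Each is an average of $\delta_x^{(j)}/j!$ over points $x$ near $t$, so it converges in norm to $\delta_t^{(j)}/j!$.

The space $V_{\sigma_k}$ is the common kernel in $V$ of these functionals, and their limits are independent on $V$ by (F). Hence suitable bases of $V_{\sigma_k}$ converge to a basis of $V_\sigma$. If $w_k\to w$ along these bases, then $(w_k/\sigma_k)\eta\to(w/\sigma)\eta$, since the finite support of $\eta$ avoids the roots. We may therefore assume that the roots $t_1,\dots,t_r$ are simple.

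*Step 3.* Put $\xi_k=k\sum_i\delta_{t_i}+\eta/\sigma$. For $w\in V_\sigma$ we have $w\xi_k=(w/\sigma)\eta$. Choose $w_i\in V$ with $w_i(t_j)=\delta_{ij}$. Then $w_i\xi_k/k\to\delta_{t_i}$. Thus a basis of $V\xi_k$ converges to a basis of $\Lambda(\sigma,\eta)$.

**Part (b).** Choose orthogonal matrices $\mathbf O_k$ such that
$$
\mathbf O_k\mathbf M(\xi_k)\mathbf O_k^T=\operatorname{diag}(d_{1,k},\dots,d_{m,k}),\qquad |d_{1,k}|\ge\dots\ge|d_{m,k}|>0.
$$
Put
$$
e_{i,k}=(\mathbf O_kf)_i,\qquad \mu_{i,k}=\frac{e_{i,k}\,\xi_k}{d_{i,k}},\qquad \lambda_{i,k}=\frac{d_{m,k}}{d_{i,k}}.
$$
The estimator of $\xi_k$ is $\mathbf O_k^T(\mu_{1,k},\dots,\mu_{m,k})^T$, and $\sum_i\|\mu_{i,k}\|^2=\operatorname{tr}\mathbf D(\xi_k)$ is bounded. By construction,
$$
\mu_{i,k}(e_{j,k})=\delta_{ij},\qquad \lambda_{j,k}e_{j,k}\mu_{i,k}=\lambda_{i,k}e_{i,k}\mu_{j,k}.
$$
Pass to a subsequence along which $\mathbf O_k$, $\lambda_{i,k}$ and $\mathbf D(\xi_k)$ converge and $\mu_{i,k}$ converges weakly. Denote limits by omitting $k$. For each $g\in H$ we have $e_{j,k}g\to e_jg$ in norm. Therefore
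$$
\mu_i(e_j)=\delta_{ij},\qquad \lambda_je_j\mu_i=\lambda_ie_i\mu_j. \tag{A.1}
$$
Since $|\lambda_1|\le\dots\le|\lambda_m|=1$, there is an $r<m$ such that $\lambda_i=0$ exactly for $i\le r$.

Let $\sigma$ be the monic polynomial whose roots are the common zeros of $e_{r+1},\dots,e_m$ in $[a,b]$, with their common multiplicities. By (F), $\deg\sigma<m$. The smooth functions $g_j=e_j/\sigma$, $j>r$, have no common zero. Define
$$
\varphi_j=\frac{g_j}{\lambda_j\sum_{l>r}g_l^2}\quad(j>r),\qquad \eta=\sum_{j>r}\varphi_j\mu_j.
$$
Multiplying the second identity in (A.1) by $\varphi_j$ and summing over $j>r$ gives
$$
\sigma\mu_i=\lambda_ie_i\eta,\qquad i=1,\dots,m. \tag{A.2}
$$

Let $X=\{\mu\in H^*:\sigma\mu=0\}$. On smooth functions, each $\mu\in X$ is a combination of the $\deg\sigma$ evaluations of derivatives associated with the roots of $\sigma$. By density, $\dim X\le\deg\sigma$, and equality requires all these evaluations to be continuous on $H$.

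By (A.2), $X$ contains the independent elements $\mu_1,\dots,\mu_r$. On the other hand, $V_\sigma$ contains $e_{r+1},\dots,e_m$, so (2.1) gives $\deg\sigma\le r$. Thus
$$
r\le\dim X\le\deg\sigma\le r.
$$
It follows that all multiplicities are less than $s+1/2$, and that
$$
X=N_\sigma=\operatorname{span}\{\mu_1,\dots,\mu_r\},\qquad V_\sigma=\operatorname{span}\{e_{r+1},\dots,e_m\}.
$$
For $i>r$, identity (A.2) says that $\mu_i-\lambda_ig_i\eta\in N_\sigma$. Hence $\mu_1,\dots,\mu_m$ span $\Lambda(\sigma,\eta)$, which is estimating by (A.1). The covariance inequality follows from weak lower semicontinuity of the norm.

**Part (c).** If all $\xi_k$ are positive, then $\lambda_j>0$ and $e_j\mu_j\ge0$ for $j>r$. Hence
$$
\sigma\eta=\Big(\sum_{l>r}g_l^2\Big)^{-1}\sum_{j>r}\frac{e_j\mu_j}{\lambda_j}\ge0,
$$
which proves the positive version of (b).

For (a), let $(\sigma,\eta)$ be positive. We claim that $\eta$ lies in the closed convex cone generated by $N_\sigma$ and the measures $\sigma(t)\delta_t$. Adding an element of $N_\sigma$ to $\eta$ does not change $\Lambda(\sigma,\eta)$. The claim therefore allows Step 1 to be carried out with $\eta/\sigma\ge0$, and Steps 2 and 3 preserve positivity.

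If the claim fails, separation gives a function $g\in H$ annihilated by $N_\sigma$, with $\sigma g\ge0$ and $\eta(g)<0$.

Let $t_0$ be a root of multiplicity $s$, and put $I_\delta=[t_0-\delta,t_0+\delta]\cap[a,b]$. Repeated integration from $t_0$ gives
$$
\|g^{(j)}\|_{L^2(I_\delta)}\le\delta^{s-j}\|g^{(s)}\|_{L^2(I_\delta)},\qquad j\le s.
$$
Choose a smooth $\chi\ge0$ that vanishes near zero and equals one outside $[-1,1]$. By the Leibniz rule, $\chi((\cdot-t_0)/\delta)g\to g$ in $H$. We may thus assume that $g$ vanishes near all roots of multiplicity $s$.

Approximate $g$ in $H$ by smooth functions $h_k$ vanishing on fixed neighborhoods of those roots. After corrections tending to zero, we may assume that $h_k/\sigma$ is also smooth at the other roots. These have multiplicity at most $s-1$, and $h_k\to g$ in $C^{s-1}$. By Taylor's formula, $h_k/\sigma\to g/\sigma\ge0$ uniformly. Positivity now gives $\eta(h_k+\epsilon_k\sigma)\ge0$ for suitable $\epsilon_k\to0$. Hence $\eta(g)\ge0$, a contradiction. $\square$

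### A.2 Proof of Theorem 3.1

For smooth $w$, integration by parts gives
$$
Lw=(\ell w)\,dt+\sum_{t\in\{a,b\}}\sum_{j=0}^{s-1}\Gamma_{t,j}(w)\,\delta_t^{(j)}. \tag{A.3}
$$
Here $\Gamma_{t,j}(w)$ equals $\pm q_s(t)w^{(2s-1-j)}(t)$ plus a combination of lower derivatives at $t$.

We first note that (iii) is equivalent to
$$
U\subset V,\qquad \ell V=pV_0. \tag{A.4}
$$
For $w,w_1\in V_0$ we have $\int w_1\ell w\,dt=\langle w,w_1\rangle_H$. Thus $U\cap V_0=\{0\}$, and the eigenvalues in (iii) are positive. Since $\dim V_0=m-2s$, statement (iii) implies (A.4). Conversely, (A.4) gives $V=U\oplus V_0$. The operator $p^{-1}\ell$ then maps $V_0$ to itself and is symmetric in $L^2(p\,dt)$, so $V_0$ has a basis of eigenfunctions.

If (A.4) holds, then $LV\subset\Lambda(\sigma_0,\rho\,dt)$ by (A.3), and equality follows by comparing dimensions. Theorem 2.1(c) yields (ii), which implies (i).

Now assume (i). By Corollary 2.1, $LV=\Lambda(\sigma,\eta)$ for some pinned design.

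*Step 1.* By (A.3), no point mass in $(a,b)$ belongs to $LV$. Hence all roots of $\sigma$ are endpoints, and $\deg\sigma\le2s<m$. The functions in $G=\{w/\sigma:w\in V_\sigma\}$ have no common zero, since an additional root would lower the dimension in (2.1). For a basis $(g_j)$ of $G$, choose smooth $\varphi_j$ with $\sum\varphi_jg_j=1$. Then $\eta=\sum\varphi_j(g_j\eta)$ with $g_j\eta\in LV$. Consequently,
$$
\eta=\rho\,dt+\sum_{t\in\{a,b\}}\sum_{j<s}c_{t,j}\delta_t^{(j)}
$$
for some continuous function $\rho$ on $[a,b]$, and $\ell V=\rho G$.

*Step 2.* Suppose that $a$ has multiplicity $\nu<s$ as a root of $\sigma$, where $\nu=0$ is allowed. The subspace
$$
\Lambda'=N_\sigma+\{g\eta:\ g\in G,\ g^{(i)}(a)=0\text{ for }i<s-\nu\}
$$
has codimension at most $s-\nu$ in $LV$. If $Lw\in\Lambda'$, its density $g\rho$ vanishes at $a$. By the Leibniz rule, it also contains no term $\delta_a^{(j)}$ with $j\ge\nu$. Thus the $s-\nu+1$ functionals
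$$
(\ell w)(a),\quad\Gamma_{a,\nu}(w),\ \dots,\ \Gamma_{a,s-1}(w)
$$
vanish on a subspace of $V$ of codimension at most $s-\nu$. They must be linearly dependent on $V$.

However, their highest derivatives have distinct orders, all at most $2s$. By (F), the values $w(a),\dots,w^{(2s)}(a)$ can be prescribed arbitrarily in $V$. This is a contradiction. The same argument applies at $b$, so we may take $\sigma=\sigma_0$.

*Step 3.* We now have $\dim\ell V\le\dim G=m-2s$, and hence $U\subset V$. If $\rho(t)=0$ at some point, then $(\ell w)(t)=0$ for all $w\in V$, which again contradicts (F). Replacing $\eta$ by $-\eta$ if necessary, we obtain $\rho>0$ and (A.4).

Finally, $\mathbf D(\xi)=\mathbf D^*$ would give $LV=\Lambda(1,\xi)$, which Step 2 excludes. $\square$

### A.3 Proof of Theorem 3.2

Both conditions imply $U\subset\mathcal P_n$, so we assume this. Put $d=2s$, choose a real basis $u_1,\dots,u_d$ of $U$, and let $W=\operatorname{Wr}(u_1,\dots,u_d)$ be its Wronskian. Then $W$ has no zero in $[a,b]$, and
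$$
\ell w=(-1)^sq_s\,\frac{\operatorname{Wr}(u_1,\dots,u_d,w)}{W}. \tag{A.5}
$$
Comparing coefficients of $w^{(d-1)}$ gives $sq_s'/q_s=-W'/W$. Hence
$$
q_s=\text{const}\cdot|W|^{-1/s}. \tag{A.6}
$$
Since $V_0=\sigma_0\mathcal P_{n-d}$, condition (A.4) becomes $\ell\mathcal P_n=\rho\,\mathcal P_{n-d}$. In the rest of the proof all spaces are complexified.

**Necessity.** By (A.5), there is a nonzero polynomial $R$ such that
$$
\{\operatorname{Wr}(u_1,\dots,u_d,w):w\in\mathcal P_n\}=R\,\mathcal P_{n-d}. \tag{A.7}
$$
For $z\in\mathbb C\cup\{\infty\}$, let $J_z$ be the set of vanishing orders at $z$ of the nonzero elements of $U$. The order of $w$ at infinity is defined as $n-\deg w$. Each $J_z$ is a subset of $\{0,\dots,n\}$ with $d$ elements.

If $r$ polynomials have distinct orders at a finite point, the order of their Wronskian is the sum of these orders minus $\binom r2$. The same rule holds for degrees. In both cases the leading coefficient is a nonzero multiple of a Vandermonde determinant.

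Apply this rule in (A.7), using a basis of $U$ with distinct orders and a polynomial $w$ of order $l\notin J_z$. The orders occurring in $R\,\mathcal P_{n-d}$ are $n+1-d$ consecutive integers, and so are the degrees. Hence the $n+1-d$ numbers $l\notin J_z$ are consecutive. That is,
$$
J_z=\{0,\dots,d-i_z-1\}\cup\{n-i_z+1,\dots,n\} \tag{A.8}
$$
for some $0\le i_z\le d$. It follows that $W$ has order $i_z(n+1-d)$ at each finite $z$, and degree $(d-i_\infty)(n+1-d)$. Counting its zeros, as in the classical Plücker formula, we obtain
$$
\sum_{z\in\mathbb C\cup\{\infty\}}i_z=d. \tag{A.9}
$$

Next we use the formal self-adjointness of $\ell$. By (A.5) and (A.6), $\ell$ continues analytically to a slit neighborhood of any finite $z$, and it remains formally self-adjoint there. Its solutions are polynomials, so $z$ is at worst a regular singular point. Thus, for some real $\kappa$,
$$
\ell=(t-z)^\kappa\sum_{j=0}^dc_j(t)(t-z)^j\frac{d^j}{dt^j},
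$$
where the $c_j$ are holomorphic at $z$ and $c_d(z)\ne0$.

The leading term of $\ell(t-z)^x$ is $I(x)(t-z)^{x+\kappa}$, where
$$
I(x)=\sum_jc_j(z)\,x(x-1)\cdots(x-j+1).
$$
The roots of $I$ are the elements of $J_z$. The same calculation for the adjoint gives the coefficient $I(-\kappa-1-x)$. Therefore $J_z$ is invariant under a reflection.

If $0<i_z<d$, the two blocks in (A.8) are separated by a gap, so they must have equal length. Hence $i_z\in\{0,s,2s\}$ for finite $z$, and by (A.9) also for $z=\infty$. There are thus either two points with $i_z=s$ or one point with $i_z=2s$.

Put $A_z=t-z$ and $A_\infty=1$. By (A.8), $U$ contains $A_z^{n-i_z+1}\mathcal P_{i_z-1}$ whenever $i_z>0$. This gives the two forms in the theorem.

**Sufficiency.** The substitution $x=B/A$ shows that, for distinct $j_1,\dots,j_r$ with sum $S$,
$$
\operatorname{Wr}(A^{n-j_1}B^{j_1},\dots,A^{n-j_r}B^{j_r})=c\,A^{rn-S-\binom r2}B^{S-\binom r2},\qquad c\ne0.
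$$
In both cases this gives $W=\text{const}\cdot Q^{s(n+1-d)}$. As $W$ is real and nonzero on $[a,b]$, the polynomial $Q$ is nonzero and has constant argument there.

For $l\notin J$ and $w=A^{n-l}B^l$, the quotient in (A.5) is a nonzero multiple of $A^{n-l-d}B^{l-d}$. These functions span $Q^{-s}\mathcal P_{n-d}$. Together with (A.6), this yields
$$
\ell\mathcal P_n=|Q|^{-(n+1-s)}\mathcal P_{n-d},
$$
which proves (A.4) and (3.2). $\square$

### A.4 Proof of Theorem 4.1

Choose smooth functions with $\chi_1+\chi_2=1$ such that $\chi_1$ vanishes near $0$ and $\chi_2$ vanishes near $1$. Then $\chi_if_i$, $\chi_i/f_i$ and $f_i^2$ are smooth on $[0,1]$. The identities
$$
f_j^2=\sum_{i=1}^2\frac{\chi_if_j^2}{f_i}\,f_i,\qquad f_1f_2=(\chi_2f_2)f_1+(\chi_1f_1)f_2
$$
show that each entry of $\mathbf M(\xi)$ has the form $(f_1\xi)(h_1)+(f_2\xi)(h_2)$. Here $h_1,h_2\in H$ do not depend on $\xi$. In the Frobenius norm, therefore,
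$$
\|\mathbf M\|_F^2\le C\sum_i\|f_i\xi\|^2=C\operatorname{tr}\mathbf B=C\operatorname{tr}(\mathbf{MDM})\le C\lambda_{\max}(\mathbf D)\|\mathbf M\|_F^2.
$$
This proves (a).

For (b), the quadratic form of the inverse covariance matrix of the BLUE at $x\in\mathbb R^2$ equals
$$
\min\{\|g\|_H^2:\ g=x^Tf\text{ on }[\delta,1-\delta]\}.
$$
Since $s\ge1$, this is at least a positive constant, independent of $\delta$, times
$$
\int_\delta^{1-\delta}(x^Tf'(t))^2dt\ge\frac{|x|^2}{4}\Big(\log\frac{1-\delta}{\delta}-\pi\Big).
$$
The last inequality uses $\int_0^1(t(1-t))^{-1/2}dt=\pi$. $\square$

### A.5 Proof of Theorem 4.2

The loss is positive for each $n\ge2$ by Example 3.2, so it suffices to consider large $n$. After rescaling time, $\lambda$ and the variance, we may assume that $[a,b]=[-1,1]$ and
$$
\langle g,h\rangle=\int_{-1}^1(g'h'+\lambda^2gh)\,dt+\lambda\{g(1)h(1)+g(-1)h(-1)\}.
$$
All constants below depend only on $\lambda$. We write $\|\cdot\|$ for the norm of $H$ and $\|\cdot\|_2$ for that of $L^2$.

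An unbiased estimator $\mu$ defines the projection $Pg=\sum_i\mu_i(g)f_i$ of $H$ onto $\mathcal P_n$. Choosing $f$ orthonormal shows that its efficiency is $\|P\|^{-2}$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_n$, and put $\tau=\|P-\Pi\|$. Then $\|P\|^2=1+\tau^2$, and
$$
1-\operatorname{eff}=\frac{\tau^2}{1+\tau^2}=\sup\{\langle w,z\rangle^2:\ w\in\mathcal P_n,\ z\in\ker P,\ \|w\|=\|z\|=1\}. \tag{A.10}
$$

Let $p_j$ be the orthonormal Legendre polynomials, and put $\alpha_j=(4j^2-1)^{-1/2}$ and $\sigma_0=1-t^2$. For $j\ge2$ define $\phi_j(t)=\int_{-1}^tp_{j-1}$. The standard Legendre identities give
$$
\phi_j=\alpha_jp_j-\alpha_{j-1}p_{j-2},\qquad \phi_j(\pm1)=0,\qquad \sigma_0\phi_j''=-j(j-1)\phi_j. \tag{A.11}
$$
The Legendre expansion of $\int\sigma_0g'^2$ also gives
$$
\operatorname{dist}_{L^2}(g,\mathcal P_{j-2})\le\frac{\|g'\|_2}{\sqrt{j(j-1)}},\qquad g\in H. \tag{A.12}
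$$

**Upper bound.** Put $\kappa=\lambda^2/(n(n-1))$ and use the positive pinned design $(\sigma_0,(1+\kappa\sigma_0)dt)$. Let $w$ and $z$ be as in (A.10). Then $z(\pm1)=0$, and $(1+\kappa\sigma_0)z$ is orthogonal to $\mathcal P_{n-2}$ in $L^2$. By (A.12), $\|z\|_2=O(n^{-1})$. Since $w''\in\mathcal P_{n-2}$,
$$
\langle w,z\rangle=\int z(\lambda^2w-w'')=\lambda^2\int z\tilde w,\qquad \tilde w=w+\frac{\sigma_0w''}{n(n-1)}.
$$

Write $w=w_0+\sum_{j=2}^nc_j\phi_j$ with $w_0\in\mathcal P_1$, so that $\sum c_j^2\le1$. By (A.11), passing from $w$ to $\tilde w$ multiplies $c_j$ by $1-j(j-1)/(n(n-1))$. Hence
$$
\tilde w=\frac2n\,c_{n-1}\phi_{n-1}+w_1,\qquad w_1\in\mathcal P_{n-2},\quad\|w_1\|_2=O(1).
$$
As $\|\phi_{n-1}\|_2=O(n^{-1})$, the first term contributes $O(n^{-3})$ to $\int z\tilde w$. For the second term,
$$
\int zw_1=-\kappa\int z\sigma_0w_1=O(n^{-3}).
$$
Now (A.10) and Theorem 2.1(c) give the upper bound.

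**Lower bound.** Let $P$ come from a design $\xi$. We may assume that $\tau\le1$. Let $T$ denote multiplication by $t$.

If $z\in\ker P$, then $\int t^jz\,d\xi=0$ for $j\le n$. Thus $PTz$ depends only on the number $\int t^{n+1}z\,d\xi$, and $PT(I-P)$ has rank at most one. The matrix
$$
\mathbf C(P)=\big(\langle PT(I-P)\phi_{n+i},\phi_{n+1-j}\rangle\big)_{i,j=1,2}
$$
is therefore singular. The norms $\|\phi_j\|$ are bounded, so $\|\mathbf C(P)-\mathbf C(\Pi)\|=O(\tau)$. By parity, $\mathbf C(\Pi)$ is diagonal, with entries $C_1$ and $C_2$, say. Consequently,
$$
\tau\ge c\min\{|C_1|,|C_2|\}. \tag{A.13}
$$

For $w\in\mathcal P_n$ and $i=1,2$ we have $\langle\phi_{n+i},w\rangle=\lambda^2\int\phi_{n+i}w$. In particular $\|\Pi\phi_{n+1}\|=O(n^{-1})$, and
$$
C_1=\int t\,p_np_{n-1}\,dt+O(n^{-1})\longrightarrow\tfrac12.
$$

Next, $\int p_nw=\alpha_n\int p_{n-1}w'$ on $\mathcal P_n$, because both sides vanish on $\mathcal P_{n-1}$ and agree at $\phi_n$. Therefore
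$$
\langle\phi_{n+2},w\rangle=-\lambda^2\alpha_n\alpha_{n+1}\Big(\langle\phi_n,w\rangle-\lambda^2\int\phi_nw\Big).
$$
Since $\phi_n$ is orthogonal to $\mathcal P_{n-3}$ in $L^2$, (A.12) gives $\int\phi_nw=O(n^{-2})\|w\|$. Hence, in $H$,
$$
z:=(I-\Pi)\phi_{n+2}=\phi_{n+2}+\lambda^2\alpha_n\alpha_{n+1}\phi_n+O(n^{-4}).
$$
Finally, $\langle z,T\phi_{n-1}\rangle=0$, so
$$
\begin{aligned}
C_2&=\langle Tz,\phi_{n-1}\rangle-\langle z,T\phi_{n-1}\rangle=\int(z\phi_{n-1}'-z'\phi_{n-1})\\
&=2\int zp_{n-2}=-2\lambda^2\alpha_{n-1}\alpha_n\alpha_{n+1}+O(n^{-4}).
\end{aligned}
$$
Thus $|C_2|\sim\lambda^2/(4n^3)$. The lower bound follows from (A.13) and (A.10). $\square$
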